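# Functional Sliced Inverse Regression in a Reproducing Kernel Hilbert Space: a Direct Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the convergence rate stated by Wang and Lian (2020) for functional sliced inverse regression (FSIR) in a reproducing kernel Hilbert space (RKHS). After whitening, the estimated direction is an approximate eigenfunction of a fixed self-adjoint operator. One inequality for its residual, used twice, yields the rate. The proof needs neither a reduction to a Euclidean eigenvalue problem nor a result on functional linear regression, and its only probabilistic tool is Chebyshev's inequality. We also show by example that the scaling convention and the uniformity claim of the original statement need correction, and we make explicit a condition on the eigenvalues that was taken there to be automatic.

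*Key words and phrases:* Convergence rate; Eigenfunction perturbation; Functional data; Sliced inverse regression.

## 1. Introduction: functional sliced inverse regression as a perturbation problem

Sufficient dimension reduction replaces a predictor by a few linear indices that carry all its information about a response. Let $X\in L_2[0,1]$ be a centered random function with covariance operator $\Gamma=E[X\otimes X]$, where $(f\otimes g)h=\langle g,h\rangle f$. Suppose that $Y$ is independent of $X$ given $\langle\beta_1,X\rangle,\ldots,\langle\beta_M,X\rangle$. Sliced inverse regression (Li; 1991) estimates the span of the $\beta_j$ from the conditional means $E[X|Y]$. Its functional version is due to Ferré and Yao (2003).

Wang and Lian (2020) took the $\beta_j$ in a RKHS. Their Theorem 1 gives ridge-regularized FSIR the prediction rate that Cai and Yuan (2012) found for functional linear regression (FLR). They convert the eigenvalue problem into a Euclidean one, which they analyze through a connection with FLR. This description comes from their main text, as we have not seen the supplement containing the details. We know of no other proof. The related rates of Chen et al. (2023) and Choi et al. (2026) concern other estimators and losses.

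We work with the estimating equation itself, and the tools are familiar. Whitening by a regularized covariance and measuring variance by effective dimensions are standard for ridge regression (Caponnetto and De Vito; 2007; Hsu et al.; 2014). Whitened eigenvalue problems appear in Fukumizu et al. (2007), and bounding an angle by a residual divided by a spectral gap goes back to Davis and Kahan (1970). The covariance part of our Lemma 1 is the type of moment calculation made in Cai and Yuan (2012) and in equation (9) of Lian (2012). The simplification comes from applying one residual bound in two norms. The first application locates the eigenfunction, and the second gives the prediction rate.

The original theorem cannot be proved exactly as printed, and our statement departs from it in three ways.

1. It gives both $\hat\beta_j$ and $\beta_j$ unit RKHS norm and matches them up to sign. No estimator attains the rate under this convention (Proposition 1(i)). We match the variances of the indices instead, which leaves the estimated directions and the rate unchanged.
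2. With several indices, uniformity over the RKHS unit sphere fails (Proposition 1(ii)). For the uniform statement we require the index variances to be comparable. This is no restriction for one index or for a fixed model.
3. Wang and Lian use a tail inequality for eigenvalues as a consequence of convexity, from which it does not follow. We assume either that inequality or that the kernel has finite trace, as every bounded kernel does. We make no claim when both fail.

Section 2 defines the estimator and whitens its equation. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1 FSIR in a RKHS

Let $K$ denote a square integrable reproducing kernel and its integral operator. The RKHS $\mathcal H_K$ consists of the functions $\beta=K^{1/2}f$, with $\|\beta\|_{\mathcal H_K}=\|f\|$. We write $\|\cdot\|$ for both the $L_2$ norm and the operator norm.

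Let $Y$ take the values $y_1,\ldots,y_H$ with probabilities $p_h>0$. Put $Z=K^{1/2}X$, $a_h=E[Z1\{Y=y_h\}]$, and
$$T=E[Z\otimes Z]=\sum_k s_k\,\psi_k\otimes\psi_k,\qquad V=Var(E[Z|Y])=\sum_{h=1}^H\frac{a_h\otimes a_h}{p_h},$$
where $s_1\ge s_2\ge\cdots$ and the $\psi_k$ are orthonormal. Given $n$ i.i.d. observations, replace expectations by sample averages to obtain $T_n,\hat a_h,\hat p_h$ and $V_n$, omitting empty slices. The Cauchy–Schwarz inequality gives $V\le T$ and $V_n\le T_n$.

For $\lambda>0$, let $\hat\alpha_j\in[0,1]$ be the $j$th largest eigenvalue of $(T_n+\lambda I)^{-1}V_n$ and $\hat f_j$ an associated eigenfunction:
$$V_n\hat f_j=\hat\alpha_j(T_n+\lambda I)\hat f_j.\tag{2.1}$$
The estimator of Wang and Lian (2020) is $\hat\beta_j=K^{1/2}\hat f_j$.

### 2.2 The whitened equation

Let $A=T+\lambda I$, and define the whitened sampling errors
$$\Delta_T=A^{-1/2}(T_n-T)A^{-1/2},\qquad \Delta_V=A^{-1/2}(V_n-V)A^{-1/2}.$$
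In terms of the unit vector $v=A^{1/2}\hat f_j/\|A^{1/2}\hat f_j\|$, equation (2.1) reads
$$(A^{-1/2}VA^{-1/2}-\hat\alpha_jI)v=-Rv,\qquad R=\Delta_V-\hat\alpha_j\Delta_T.\tag{2.2}$$
This identity contains no inverse of a random operator.

## 3. Convergence rate of the FSIR estimator

The assumptions of Wang and Lian (2020) are as follows.

(A1) $E\|X\|^4<\infty$, the response has $H$ possible values, and $K$ and $\Gamma$ are positive definite.

(A2) For a constant $c$, the scores $\xi_k=\langle Z,\psi_k\rangle$ satisfy $E\xi_k^4\le cs_k^2$ for every $k$.

(A3) For all large $k$, $s_k=\phi(k)$, where $\phi$ is positive, convex and decreasing to zero on $(0,\infty)$.

(A4) There are unit vectors $f_1,\ldots,f_M$ and numbers $\alpha_1>\cdots>\alpha_M>0$ such that $Vf_k=\alpha_kTf_k$ and the $Tf_k$ span the range of $V$. The target directions are $\beta_k=K^{1/2}f_k$.

The statement about the range in (A4) is the usual consequence of the linearity condition under which FSIR is formulated. We make no other use of that condition.

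Citing Lemma 1 of Cardot et al. (2007), Wang and Lian take (A3) to imply
$$\sum_{k\ge J}s_k\le CJs_J\quad\text{for all large }J.\tag{3.1}$$
Polynomially and exponentially decaying eigenvalues satisfy (3.1) for some $C$. A general convex summable sequence need not, as $1/(k\log^2k)$ shows. We therefore list the condition separately, with an alternative.

(A5) Either (3.1) holds for some $C$, or $K$ has finite trace.

Let $X^*$ be a copy of $X$ independent of the data, and let $E^*$ integrate over $X^*$ only. Set $\alpha_k=0$ for $k>M$, and write
$$\sigma_k^2=E^*\langle\beta_k,X^*\rangle^2=\|T^{1/2}f_k\|^2,\qquad N_r=\sum_k\Big(\frac{s_k}{s_k+\lambda}\Big)^r,\qquad \rho^2=\lambda+\frac{N_2}{n}.$$

For the uniform statement, fix $K,\Gamma,H,c,j$ and constants $\gamma>0$, $\kappa\ge1$. Let $\mathcal P$ consist of all models with $M\ge j$ that satisfy the assumptions and
$$p_h\ge\gamma,\qquad \alpha_k-\alpha_{k+1}\ge\gamma,\qquad \sigma_j\le\kappa\sigma_k\qquad(h\le H,\ k\le M).$$
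Every fixed model belongs to such a class. When $M=1$ the last condition is void, so $\beta_1$ ranges over the entire unit sphere of $\mathcal H_K$.

**Theorem 1.** *Assume (A1)–(A5), and let $\lambda$ solve $n\lambda=\phi^{-1}(\lambda)$. For $j\le M$, scale $\hat\beta_j$ so that $E^*\langle\hat\beta_j,X^*\rangle^2=\sigma_j^2$. Then*
$$\min_{c_j\in\{-1,1\}}E^*\big(c_j\langle\hat\beta_j,X^*\rangle-\langle\beta_j,X^*\rangle\big)^2=O_p\Big(\lambda+\frac1n\sum_k\frac{s_k^2}{(s_k+\lambda)^2}\Big).$$
*The bound is uniform over $\mathcal P$: if $L_n$ denotes the left side, then*
$$\lim_{a\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P(L_n\ge a\rho^2)=0.$$

For any other scaling of $\hat\beta_j$, including unit RKHS norm, the result therefore holds with $c_j$ ranging over the real line. A remark after the proof gives a version in which the scale is computed from the data.

Under (3.1), Lemma 2 shows that $N_2\le N_1=O(n\lambda)$, so the rate is $O_p(\lambda)$. This is $n^{-2r/(2r+1)}$ for $\phi(x)=x^{-2r}$, and $O(\log n/n)$ for $\phi(x)=e^{-x}$. The proof uses (A3), (A5) and the choice of $\lambda$ only through $N_1^2=o(n)$. The bound $O_p(\rho^2)$ thus holds for every nonrandom sequence $\lambda$ with that property.

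The next result justifies the changes to the scaling and to the uniformity class. It is not used in proving Theorem 1.

**Proposition 1.** *There are kernels $K,\Gamma$ for which the following hold, with $X$ Gaussian, (A1)–(A5) satisfied, and $\lambda$ as in Theorem 1.*

*(i) For every sequence of estimators $\tilde\beta$, there is a fixed model with $M=1$ and $\|\beta_1\|_{\mathcal H_K}=1$ in which $\min_{c_1=\pm1}E^*\langle c_1\tilde\beta-\beta_1,X^*\rangle^2$ is not $O_p(\rho^2)$.*

*(ii) If the condition $\sigma_j\le\kappa\sigma_k$ is removed from $\mathcal P$, the uniform bound fails for $M=3$ and $j=2$, even with real $c_j$.*

## 4. Conclusion

The prediction rate of FSIR in a RKHS can be read from its estimating equation. One second-moment bound controls all sampling errors, and the eigenvalue gap converts those errors into an angle. The argument retains the variance term $N_2/n$ and needs only the coordinatewise moment condition (A2). We have not revisited the minimax lower bound of Wang and Lian (2020), which is a separate statement about FLR.

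## Appendix: Proofs

In the two lemmas and the proof of Theorem 1, all $O_p$ and $o_p$ terms are uniform over $\mathcal P$. Note that $M\le H$ and $\operatorname{tr}T<\infty$.

**Lemma 1.** *Let $F$ and $G$ be nonzero, bounded, nonrandom operators that are diagonal in the basis $\{\psi_k\}$. They may depend on $n$. Then*
$$\|F(T_n-T)G\|+\|F(V_n-V)G\|=O_p\Big(\sqrt{E\|FZ\|^2\,E\|GZ\|^2/n}\Big).$$

*Proof.* By homogeneity, assume $E\|FZ\|^2=E\|GZ\|^2=1$. Since $\|FZ\|^2$ is a nonnegative combination of the $\xi_k^2$, Minkowski's inequality and (A2) give $E\|FZ\|^4\le c$. The same holds for $G$.

By Chebyshev's inequality, an average of $n$ i.i.d. Hilbert space elements with bounded second moment is within $O_p(n^{-1/2})$ of its mean. This applies to $FT_nG=n^{-1}\sum_iFZ_i\otimes GZ_i$ in the Hilbert–Schmidt norm, because $E[\|FZ\|^2\|GZ\|^2]\le c$. It also applies to $F\hat a_h$, $G\hat a_h$ and $\hat p_h$. The bound passes to
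$$FV_nG=\sum_hF\hat a_h\otimes G\hat a_h/\hat p_h,$$
since $(x,y,p)\mapsto x\otimes y/p$ is Lipschitz on $\{\|x\|,\|y\|\le2,\ p\ge\gamma/2\}$. ∎

Centering the sample subtracts $\bar Z\otimes\bar Z$ from both $T_n$ and $V_n$. Under the normalization above, $\|F\bar Z\otimes G\bar Z\|=O_p(1/n)$, so everything below also holds for centered data.

**Lemma 2.** *For $\lambda$ as in Theorem 1, $N_1^2=o(n)$. Under (3.1), also $N_1=O(n\lambda)$.*

*Proof.* The equation $\phi(n\lambda)=\lambda$ forces $n\lambda\to\infty$ and $\lambda\to0$.

Suppose (3.1) holds, and let $J=\lceil n\lambda\rceil$. For large $n$ we have $s_J\le\lambda$, so $N_1\le J+CJs_J/\lambda=O(n\lambda)$. Hence $N_1^2/n=O(\lambda N_1)$, and $\lambda N_1\le\sum_k\min(s_k,\lambda)\to0$.

Suppose instead that $K$ has finite trace. The $\sqrt{s_k}$ are the singular values of $\Gamma^{1/2}K^{1/2}$, a product of two Hilbert–Schmidt operators, so they are summable. Then $N_1\le\sum_k\sqrt{s_k/\lambda}=O(\lambda^{-1/2})=o(\sqrt n)$. ∎

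**Proof of Theorem 1.** Let $Q=T^{1/2}A^{-1/2}$, so that $0\le Q\le I$. Put $D_1=I$ and $D_2=Q$. Then $E\|D_rA^{-1/2}Z\|^2=N_r$ and $E\|QZ\|^2\le\operatorname{tr}T$. Apply Lemma 1 with $F=D_rA^{-1/2}$, first with $G=Q$ and then with $G=A^{-1/2}$:
$$\|D_rRT^{1/2}\|=O_p\big(\sqrt{N_r/n}\big),\qquad \|D_rR\|=O_p\big(\sqrt{N_rN_1/n}\big),\qquad r=1,2.\tag{A.1}$$
Likewise $\|\Delta_T\|+\|\Delta_V\|=O_p(N_1/\sqrt n)$, which is $o_p(1)$ by Lemma 2.

*Step 1: the population operator.* Since $V$ is self-adjoint and the $\alpha_k$ are distinct, the vectors $u_k=T^{1/2}f_k/\sigma_k$, $k\le M$, are orthonormal. Put
$$S=\sum_{k\le M}\alpha_k\,u_k\otimes u_k.$$
We have $0\le S\le I$ because $V\le T$. For any $g$, write $Vg=\sum_kt_kTf_k$. Taking the inner product with $f_k$ gives $t_k=\alpha_k\langle g,Tf_k\rangle/\sigma_k^2$. Thus $V=T^{1/2}ST^{1/2}$, and (2.2) becomes
$$(QSQ-\hat\alpha_jI)v=-Rv.\tag{A.2}$$
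Also $\|(I-Q)T^{1/2}\|\le\sup_{s\ge0}(\sqrt{s+\lambda}-\sqrt s)=\sqrt\lambda$, so
$$b:=\|(I-Q)S\|\le M\kappa\sqrt\lambda/\sigma_j.\tag{A.3}$$

Let $\theta\in[0,\pi/2]$ be the angle between the lines spanned by $T^{1/2}\hat f_j$ and $u_j$. Then $L_n=2\sigma_j^2(1-\cos\theta)\le2\sigma_j^2\sin^2\theta$, and it suffices to prove $\sigma_j\sin\theta=O_p(\rho)$. If $b>\gamma/8$, then (A.3) already gives $\sigma_j\le8M\kappa\sqrt\lambda/\gamma$. We may therefore assume $b\le\gamma/8$.

*Step 2: the eigenvalues.* The operator $(T_n+\lambda I)^{-1}V_n$ is similar to
$$(I+\Delta_T)^{-1/2}(QSQ+\Delta_V)(I+\Delta_T)^{-1/2},$$
whose distance from $S$ is at most $2b+o_p(1)$. Weyl's inequality says that the ordered eigenvalues of two nonnegative self-adjoint operators of finite rank differ by at most the norm of their difference. Hence, with probability tending to one,
$$\max_k|\hat\alpha_k-\alpha_k|<\gamma/2\qquad\text{and}\qquad\|R\|\le\gamma/4.\tag{A.4}$$
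We work on this event.

*Step 3: the residual bound.* Let $d(x)$ be the distance from $x$ to the line spanned by $u_j$. Every eigenvalue of $S$ other than $\alpha_j$, including zero, is at least $\gamma/2$ away from $\hat\alpha_j$. Therefore $(\gamma/2)d(x)\le\|(S-\hat\alpha_jI)x\|$ for all $x$. Multiplying (A.2) by $D_r$ gives
$$(S-\hat\alpha_jI)D_rv=(SD_r-D_rQSQ)v-D_rRv.$$
The first operator on the right is $S-QSQ$ or $(I-Q^2)SQ$, and each has norm at most $2b$. Split $v$ into its projection on $u_j=T^{1/2}f_j/\sigma_j$ and a remainder of norm $d(v)$. Together with (A.3), this gives
$$\frac\gamma2\,\sigma_jd(D_rv)\le2M\kappa\sqrt\lambda+\|D_rRT^{1/2}\|+\|D_rR\|\,\sigma_jd(v).\tag{A.5}$$

Take $r=1$. By (A.4), the last term is at most half of the left side. So (A.1) yields
$$\sigma_jd(v)=O_p\big(\sqrt{\lambda+N_1/n}\big).$$

Now take $r=2$. By this bound and (A.1), the last term in (A.5) is
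$$O_p\Big(\sqrt{N_2/n}\,\sqrt{\lambda N_1+N_1^2/n}\Big)=O_p\big(\sqrt{N_2/n}\big),$$
since $\lambda N_1\le\operatorname{tr}T$ and $N_1^2=o(n)$. Thus $\sigma_jd(Qv)=O_p(\rho)$.

Finally, $Qv$ is proportional to $T^{1/2}\hat f_j$, and (A.2) and (A.4) give
$$\|Qv\|^2\ge\langle Qv,SQv\rangle=\hat\alpha_j-\langle v,Rv\rangle\ge\gamma/4.$$
Hence $\sigma_j\sin\theta=\sigma_jd(Qv)/\|Qv\|=O_p(\rho)$. ∎

*Remark (a scale computed from the data).* For a fixed model, the bound with $c_j=\pm1$ also holds under the classical normalization, in which the true index has variance one and the estimated index has sample variance one. Indeed, the index $\langle A^{-1/2}v,Z\rangle$ has population variance $\|Qv\|^2\ge\gamma/4$, and its sample variance differs from this by $\langle v,\Delta_Tv\rangle$. By Lemma 1 and the bound on $d(v)$,
$$|\langle v,\Delta_Tv\rangle|\le|\langle u_j,\Delta_Tu_j\rangle|+2\|\Delta_Tu_j\|d(v)+\|\Delta_T\|d(v)^2=O_p(n^{-1/2}+\lambda+N_1/n).$$
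This is $O_p(\rho)$, because $\lambda\to0$, $N_1=o(\sqrt n)$, and $N_2$ is bounded away from zero. The two scalings therefore differ by a factor $1+O_p(\rho)$.

**Proof of Proposition 1.** Let $\{\psi_k\}$ be the cosine basis, let $K=\Gamma=\sum_ke^{-k/2}\psi_k\otimes\psi_k$, and let $X$ be Gaussian. Then $s_k=e^{-k}$, assumptions (A2), (A3) and (3.1) hold, and $\rho^2=O(\log n/n)$.

(i) We use a randomized form of Le Cam's two-point argument. Let $\tau_2,\tau_3,\ldots$ be independent and uniform on $\{0,1\}$, and set
$$g=\psi_1+\sum_{k\ge2}\tau_k\psi_k/k,\qquad f_1=g/\|g\|,\qquad Y=\operatorname{sign}\langle g,Z\rangle.$$
For every $\tau$, (A1) and (A4) hold with $M=1$ and $\alpha_1=2/\pi$, and $1\le\|g\|^2<2$. Keeping only the first coordinate shows that the risk in (i) is at least
$$\big(|\langle\Gamma^{1/2}\tilde\beta,\psi_1\rangle|-\sqrt{s_1}/\|g\|\big)^2.$$

Flip $\tau_m$, where $m=\lceil3\log n\rceil$. This changes $1/\|g\|$ by at least $1/(6m^2)$. It changes a response only if $|\langle g,Z\rangle|\le|\xi_m|$. Conditioning on all scores except $\xi_1$ shows that this event has probability $O(\sqrt{s_m})=O(n^{-3/2})$, uniformly in $\tau$.

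The two samples thus coincide with probability $1-o(1)$. When they do, one of the two risks is at least $s_1/(144m^4)$. The flip preserves the law of $\tau$, so the probability of a risk this large, averaged over $\tau$, is at least $1/2-o(1)$. If the risk were $O_p(\log n/n)$ for every fixed $\tau$, dominated convergence would make this average tend to zero.

(ii) Let $\eta_1,\eta_2$ be random signs with means $2/3$ and $1/3$, independent of each other and of $X$. For $k\ge3$, let $Y$ encode the triple
$$(\operatorname{sign}\xi_k,\ \eta_1\operatorname{sign}\xi_1,\ \eta_2\operatorname{sign}\xi_2).$$
Its eight values are equally likely. Assumption (A4) holds with $(f_1,f_2,f_3)=(\psi_k,\psi_1,\psi_2)$ and eigenvalues $(2/\pi)(1,4/9,1/9)$, which do not depend on $k$.

Replace the score $\xi_k$ in $Z$ by an independent copy, leaving $Y$ unchanged. The resulting law does not depend on $k$, and has $M=2$ with directions $(\psi_1,\psi_2)$. Since $s_k\to0$, it is the weak limit of the laws of $(Z,Y)$ as $k\to\infty$.

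In this limiting model, Theorem 1 and (A.4) show that, with probability tending to one, $\hat\alpha_2$ is simple and the line through $T^{1/2}\hat f_2$ makes an angle less than $\pi/4$ with $\psi_2$. This is an open condition on the sample $(Z_i,Y_i)_{i\le n}$. So for each large $n$, it has probability at least $1/2$ in the $k$th model once $k$ is large enough. But in that model $f_2=\psi_1$, so on this event the risk is at least $s_1/2$ for every real $c_2$. ∎

## References

Cai, T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression, *Journal of the American Statistical Association* **107**: 1201–1216.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm, *Foundations of Computational Mathematics* **7**: 331–368.

Cardot, H., Mas, A. and Sarda, P. (2007). CLT in functional linear regression models, *Probability Theory and Related Fields* **138**: 325–361.

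Chen, R., Tian, S., Huang, D., Lin, Q. and Liu, J. S. (2023). On the optimality of functional sliced inverse regression, *arXiv:2307.02777*.

Choi, C. F., Tang, Y. and Li, B. (2026). On sharpened convergence rate of generalized sliced inverse regression for nonlinear sufficient dimension reduction, *arXiv:2602.16606*.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III, *SIAM Journal on Numerical Analysis* **7**: 1–46.

Ferré, L. and Yao, A. (2003). Functional sliced inverse regression analysis, *Statistics* **37**: 475–488.

Fukumizu, K., Bach, F. R. and Gretton, A. (2007). Statistical consistency of kernel canonical correlation analysis, *Journal of Machine Learning Research* **8**: 361–383.

Hsu, D., Kakade, S. M. and Zhang, T. (2014). Random design analysis of ridge regression, *Foundations of Computational Mathematics* **14**: 569–600.

Li, K. (1991). Sliced inverse regression for dimension reduction, *Journal of the American Statistical Association* **86**: 316–327.

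Lian, H. (2012). Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces, *arXiv:1211.4080*.

Wang, G. and Lian, H. (2020). Functional sliced inverse regression in a reproducing kernel Hilbert space: a theoretical connection to functional linear regression, *Statistica Sinica* **30**: 17–33.
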